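# Random Path-Following on Flag Manifolds: Average Conditioning Bounds the Cost on Every Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study square problems on products of complex flag manifolds: zeros of sections of globally generated homogeneous vector bundles, and Schubert problems. The *slope* of such a problem is a quotient of two intersection numbers, proportional to its mean square condition number. We give a randomized path-following method which finds one solution of every input with backward error $\varepsilon$. Its expected number of real arithmetic operations is polynomial in the size of the problem, the slope and $\log(1/\varepsilon)$.

We prove that the slope is polynomially bounded for ample bundles and for singular vectors of tensors. The same holds for $k$-dimensional subspaces on complete intersections when $k$ is fixed or some degree is at least 14, and for Schubert problems on $Gr(k,n)$ when $k$ is fixed or all but two conditions have codimension one. For some other problems the slope is exponential, and for these we obtain no polynomial bound.

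## 1. Introduction and Main Results.

### Section 1.1. Introduction.

Shub and Smale [26] bounded the cost of following a zero of a homogeneous system by condition numbers along the path. Dedieu and Shub [11] extended this bound to products of projective spaces. They also showed that the evaluation map is uniformly well behaved along its zero set, however ill conditioned the individual systems may be.

To obtain a polynomial time algorithm from such bounds one needs a well conditioned path. The usual way to find one is to take a random input and to sample a random system together with a uniformly chosen zero. This is how Smale's 17th problem was solved, see [3], [7], [19]. The sampling is special to the problem, and the resulting bounds concern random or randomly perturbed inputs. We show here that a bound on the average condition number is by itself enough to treat every input, for a class of problems which includes the following.

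The first is to find singular vectors of a complex tensor $\mathcal T$ of format $n_1\times\dots\times n_k$, with all $n_i\ge2$. These are nonzero vectors $v_1,\dots,v_k$ such that
$$\mathcal T(v_1,\dots,v_{i-1},\,\cdot\,,v_{i+1},\dots,v_k)=\lambda_iv_i,\qquad 1\le i\le k .$$

The second is the Fano problem. Given forms of degrees $d_1,\dots,d_s$ on $\mathbb C^n$, one looks for a $k$-dimensional subspace on which they vanish. The 27 lines on a cubic surface are an instance.

The third is Schubert's problem of finding a subspace, or a flag, in prescribed position with respect to several given flags.

We write $\|\ \|$ for the Hermitian norm, $|\ |$ for the maximum norm, and $d$ for the sine of the angle between two points of a projective space.

**Definition 1.** A *problem* is a closed irreducible variety $Y\subset\mathbb P^{M-1}\times\mathbb P^m$ of dimension $M-1\ge1$ whose first projection $\pi$ is onto. If $(y,\xi)\in Y$ we call $\xi$ a *solution* of the *input* $y$. With $H$ and $L$ the hyperplane classes of the two factors, put
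$$c=H^{M-1}\cdot Y,\qquad \sigma=\frac{H^{M-2}L\cdot Y}{c}.$$
Thus $c$ is the number of solutions of a general input. We call $\sigma$ the *slope*.

Near a general input each solution is a holomorphic function of $y$. Its condition number $\mu_F(y,\xi)$ is the Frobenius norm of the derivative of this function for the Fubini–Study metrics.

**Proposition 1.** *If $y$ is uniform in $\mathbb P^{M-1}$ and $\xi$ is uniform among its solutions, then $\mathbb E\,\mu_F^2=(M-1)\sigma$.*

**Proof.** Let $\omega_H,\omega_L$ be the Fubini–Study forms representing $H,L$. Where $\pi$ is a local isomorphism, $(M-1)\,\omega_H^{M-2}\wedge\omega_L=\mu_F^2\,\omega_H^{M-1}$. Integrate over $Y$. □

The dimension $m$ may be exponentially large, as it is for Plücker coordinates. The algorithm therefore works in a chart.

**Definition 2.** A *presentation of size $S$* of $Y$ consists of the following three polynomial maps, with $M,N,q\le S$ and $m\le2^S$. Each of their coordinates has degree at most $S$, and integer coefficients whose absolute values add up to at most $2^S$.

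1. A *chart* $\nu:\mathbb C^N\to\mathbb C^{m+1}$ of the form $\nu(x)=(1,x_1,\dots,x_N,\dots)$. Every solution with $\xi_0\ne0$ is represented by some $\nu(x)$, and the set $Y_0$ of pairs $(y,x)$ with $y\neq0$ and $(y,\nu(x))\in Y$ is nonempty.
2. *Equations* $F:\mathbb C^M\times\mathbb C^N\to\mathbb C^N$, each homogeneous in $y$. They vanish on $Y_0$, and $J=\det D_xF$ does not vanish identically on $Y_0$.
3. A *sampler* $\Psi=(\Psi',\Psi''):\mathbb C^q\to\mathbb C^M\times\mathbb C^{m+1}$, which represents a point of $Y$ whenever both components are nonzero. The points represented with $|\theta|\le1$, $|\Psi'(\theta)|\ge2^{-S}$ and $\Psi''(\theta)\ne0$ are dense in $Y$ for the usual topology.

The maps $F$, $\Psi'$ and $\Psi''_0,\dots,\Psi''_N$ are given by division-free straight-line programs of length at most $S$.

In the examples the sampler chooses a solution first, and then an input which it solves. The resulting distribution need not resemble the one in Proposition 1. Condition 3 expresses the uniformity of the solution variety, and plays for us the role of the estimate on the evaluation map in [11, Theorem 3].

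Cost is the number of arithmetic operations and comparisons on real numbers, as in [5]. The machine may also draw uniform points on the unit circle.

### Section 1.2. Path-Following.

**Theorem 1.** *There are a randomized algorithm and a universal constant $C$ with the following property. Given a presentation of size $S$ of a problem $Y$, any input $y$ with $\|y\|=1$, and $0<\varepsilon<1$, the algorithm stops with probability one and returns $y'$ and $x$ such that*

1. *$\|y'-y\|\le\varepsilon$,*
2. *Newton's method for $F(y',\cdot)$, started at $x$, converges quadratically to a point $x'$ with $(y',x')\in Y_0$ and $d(\nu(x),\nu(x'))\le\varepsilon$.*

*Its expected cost is at most $\big(S(1+\sigma)\log(3/\varepsilon)\big)^C$. The algorithm does not need to know $\sigma$.*

The input may have multiple or non-isolated solutions. In contrast with [11, Theorem 5], no condition number of the input or of the path appears. The number of solutions does not appear either.

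The method follows a solution over a complex line of inputs. At each step it estimates the radius of a disc on which the solution stays regular, and moves a fixed fraction of this radius in a uniformly random direction. The walk has no drift towards the target. It comes close to the target with constant probability because $\log|t|$ is harmonic. It avoids very ill conditioned points because Siu's inequality turns the slope into a subharmonic barrier.

Several ingredients have earlier sources.

- The walk on spheres is due to Muller [24]. Binder and Braverman [4] bounded its length in plane domains by a squared logarithm.
- Our use of the distance to the boundary on a many-sheeted surface follows Ahlfors [1]. The barrier argument is a relative of the Brownian form of Nevanlinna theory, see Carne [9].
- Telen, Van Barel and Verschelde [27] control steps by Taylor coefficients. Monodromy solvers [12] obtain a starting pair by choosing the solution first.
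- For sparse systems a quotient analogous to $\sigma$ appears in the work of Malajovich [23]. His cost bounds also involve condition numbers of the two end systems, and the solutions of the starting system have to be known.

### Section 1.3. Random Inputs.

For most inputs a small backward error gives a small forward error.

**Theorem 2.** *There is a universal constant $C'$ with the following property. Let $Y$ have a presentation of size $S$, let $0<\delta,\kappa<1$, and take $\varepsilon=\delta\kappa\,2^{-S^{C'}}$ in Theorem 1. For all $y$ on the unit sphere, outside a set of normalized measure $\kappa$, every output $x$ satisfies $d(\nu(x),\xi)\le\delta$ for some exact solution $\xi$ of $y$.*

The expected cost is then polynomial in $S$, $\sigma$, $\log(1/\delta)$ and $\log(1/\kappa)$.

### Section 1.4. Problems on Flag Manifolds.

Let $\mathcal G$ be a product of groups $GL_{n_i}(\mathbb C)$, and $\mathcal P$ a product of block lower triangular subgroups. Then $X=\mathcal P\backslash\mathcal G$ is a product of partial flag manifolds, a flag being spanned by the leading rows of a matrix. Put $N=\dim X$, and embed $X$ by the Plücker coordinates of all the subspaces followed by the Segre map.

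Let $\mathcal R$ be a polynomial representation of $\mathcal G$ on $\mathbb C^M$. Let $W\ne0$ be a closed irreducible $\mathcal P$-stable cone of codimension $N$. The variety
$$Y=\{(y,\mathcal Pg):\ \mathcal R(g)y\in W\}$$
is a bundle over $X$ with fibre $\mathbb P(W)$. It is a problem exactly when $c>0$, which we always assume. We consider two cases.

*Vector bundles.* Here $W$ is linear. The quotients $\mathbb C^M/\mathcal R(g)^{-1}W$ form a globally generated homogeneous bundle $E$ of rank $N$. An input is a section of $E$, and its solutions are its zeros. We say that $E$ has a *description of size $S_0$* if

- $M$ and $\sum n_i$ are at most $S_0$,
- $\mathcal R$ satisfies the bounds of Definition 2 on degree, coefficients and program length, with $S_0$ in place of $S$,
- $W$ is given by an integer basis with entries of modulus at most $2^{S_0}$.

*Schubert problems.* Here $\mathcal G=GL_n$ acts by left multiplication on $s$-tuples $(A_1,\dots,A_s)$ of $n\times n$ matrices, and $W=W_{w_1}\times\dots\times W_{w_s}$. Each $w_i\neq\mathrm{id}$ is a permutation with descents only at dimensions occurring in the flag, and the lengths $\ell(w_i)$ add up to $N$. The cone $W_w$ is the matrix Schubert variety: every upper left submatrix has rank at most that of the same submatrix of the permutation matrix of $w$. For invertible $A_i$ these are the usual Schubert conditions, relative to the flags which annihilate the leading columns of the $A_i$. We write $\mathfrak S_w$ for the Schubert class and $\tau_j$ for the transposition $(j,j+1)$.

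**Theorem 3.**

1. *A bundle with a description of size $S_0$ has a presentation of size $S_0^{O(1)}$, and*
$$c=\int_Xc_N(E),\qquad \sigma c=\int_XL\,c_{N-1}(E).$$
2. *A Schubert problem has a presentation of size $n^{O(1)}$, and*
$$c=\int_X\prod_i\mathfrak S_{w_i},\qquad \sigma c=\sum_{i}\ \sum_{j:\ \ell(\tau_jw_i)<\ell(w_i)}j\int_XL\,\mathfrak S_{\tau_jw_i}\prod_{i'\ne i}\mathfrak S_{w_{i'}}.$$

*Both presentations can be constructed in polynomial time.*

### Section 1.5. Zeros of Vector Bundles.

For singular vectors we allow a different tensor in each of the $k$ equations. This gives a bundle on $\prod\mathbb P^{n_i-1}$. The Fano problem corresponds to $E=\bigoplus\mathrm{Sym}^{d_i}\mathcal S^*$ on $Gr(k,n)$, where $\mathcal S$ is the tautological bundle and $\sum\binom{d_i+k-1}{d_i}=k(n-k)$. In both cases $\mathcal R$ is a change of variables, with inverse matrices replaced by adjugates, and $W$ is a coordinate subspace. So $S_0$ is polynomial in the number of coefficients of the input.

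**Theorem 4.**

1. *If $E$ is ample then $\sigma\le N$.*
2. *For singular vectors of tensors of any format, $\sigma\le2N$.*
3. *For the Fano problem, $\sigma\le C_kn$ with $C_k$ depending only on $k$. If some $d_i\ge14$, then $\sigma=O(k^2n)$ with a universal constant.*

**Corollary 1.** *Suppose that $E$ is ample, or is the bundle of singular vectors, or is the bundle of a Fano problem with $k$ fixed or some $d_i\ge14$. Then a zero of every input section can be computed with backward error $\varepsilon$ at expected cost polynomial in $S_0$ and $\log(1/\varepsilon)$.*

Since every input is allowed, we may use the same tensor in all $k$ equations. For any tensor of norm one this gives unit vectors satisfying the singular vector equations up to $\varepsilon$.

The numbers $c$ in these examples were computed by Friedland and Ottaviani [13] and by Debarre and Manivel [10]. Average polynomial time homotopies are known for eigenpairs of matrices [2] and of tensors [6]. We know of no earlier polynomial bound, even on average, for general ample bundles, singular vectors or the Fano problem.

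### Section 1.6. Schubert Problems.

**Theorem 5.**

1. *Every Schubert problem on $Gr(k,n)$ has $\sigma\le n^{C_k}$, with $C_k$ depending only on $k$.*
2. *If all but two of the conditions on $Gr(k,n)$ have codimension one, then $\sigma=O(n^4)$, uniformly in $k$.*
3. *Fix $s$ and a manifold of partial flags in $\mathbb C^n$. If $(w_1,\dots,w_s)$ is drawn with probability proportional to its number of solutions, then $\mathbb E\,\sigma\le sn^5$.*

**Corollary 2.** *In case 1 with $k$ fixed, and in case 2, a solution of every input can be computed with backward error $\varepsilon$ at expected cost polynomial in $n$ and $\log(1/\varepsilon)$. In case 3, for all but a fraction $\kappa$ of the problems in the stated weighting, the expected cost is polynomial in $n$, $1/\kappa$ and $\log(1/\varepsilon)$.*

Case 1 covers all Schubert problems on lines or planes in projective spaces of any dimension. Case 2 includes finding a $k$-plane which meets $k(n-k)$ given subspaces of complementary dimension, the problem behind complex pole placement.

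Numerical Schubert calculus was introduced by Huber, Sottile and Sturmfels [17]. Their homotopies, and the Littlewood–Richardson homotopy [21], track the optimal number of paths, but come with no polynomial bound on the cost of a path. Pak and Robichaux [25] decide in probabilistic polynomial time whether $c>0$, without computing a solution.

**Remark.** We do not obtain a polynomial bound for all problems. On $(\mathbb P^1)^N$ let equation $i$ have degree 1 in the $i$-th factor and, for $i>1$, degree 2 in the previous one. Then $c=1$ and $\sigma\ge2^{N-1}$. On $Gr(k,2k)$ take the one-row conditions $(k),(k-1),\dots,(1)$ and the complement of the staircase $(k,\dots,1)$. Then $c=1$ and $\sigma\ge2^{k-2}$. Also, the exponents in our bounds are large, and we do not analyse rounding errors.

Section 2.1 contains three facts about random walks on Riemann surfaces. Each later Section 2.$i$ proves the theorem of Section 1.$i$. The two corollaries follow from these theorems, together with Markov's inequality.

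## 2. Proofs of Theorems.

### Section 2.1. Walks on a Riemann Surface.

Let $T\ge16$. Let $\Omega$ be a Riemann surface with a locally biholomorphic map $t$ into $\{0<|t|<2T\}$. A *branch* at $\zeta\in\Omega$ is a holomorphic section of $t$ over a disc centred at $t(\zeta)$, sending the centre to $\zeta$. Let $r(\zeta)$ be the largest radius of such a disc. Then $r(\zeta)\le\min(|t(\zeta)|,T)$.

A *walk* is a sequence $\zeta_0,\zeta_1,\dots$, ending at a stopping time $\tau$, in which $\zeta_{j+1}$ is the value of the branch at $\zeta_j$ over $t(\zeta_j)+\rho_je^{i\vartheta_j}$. Here $\vartheta_j$ is uniform and independent of the past, while $\rho_j$ is determined by the past and satisfies
$$r(\zeta_j)/32\le\rho_j\le r(\zeta_j)/2 .$$

**Lemma 1.** *If $r(\zeta_j)\ge r_0>0$ for $1\le j\le\tau$, then $\mathbb E\,\tau\le2048\log^2(2T/r_0)$.*

**Proof.** Consider a step of length $\rho$ from $\zeta$ to $\zeta'$, and put $r=r(\zeta)$. There is a point $b$ with $|b-t(\zeta)|=r$ across which the branch does not extend with values in $\Omega$. Otherwise compactness would extend it to a larger disc.

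We have $r(\zeta')\le|t(\zeta')-b|$. Indeed the branches at $\zeta$ and $\zeta'$ agree on the intersection of their discs, so the second disc cannot contain $b$.

Put $U=\log(2T/r)\ge\log2$. For a uniform angle $\vartheta$ we get
$$U(\zeta')\ \ge\ U(\zeta)-\log\Big|1+\frac\rho re^{i\vartheta}\Big|\ \ge0 .$$
By its Fourier series, the logarithm has mean zero and mean square at least $\rho^2/(2r^2)\ge1/2048$. Each step therefore increases $U^2$ by at least $1/2048$ in conditional expectation. After every step $U^2\le\log^2(2T/r_0)$. Sum up to time $\min(\tau,j)$ and let $j\to\infty$. □

In the next two lemmas $\tau$ is almost surely finite.

**Lemma 2.** *If $\Phi\le0$ is subharmonic on $\Omega$, then $\mathbb E[-\Phi(\zeta_\tau)]\le-\Phi(\zeta_0)$.*

**Proof.** By the mean value inequality, $-\Phi(\zeta_j)$ is a nonnegative supermartingale. Apply Fatou's lemma. □

**Lemma 3.** *Suppose that $|t(\zeta_0)|=1$, and that the walk stops no later than its first exit from $1/T<|t|<T$. Then $\mathbb P(|t(\zeta_\tau)|\ge T)\le5/9$.*

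**Proof.** The sequence $\log|t(\zeta_j)|$ is a bounded martingale starting at 0. Its final value is at least $-\log(2T)\ge-\frac54\log T$. So the probability $P$ in question satisfies $P\le\frac54(1-P)$. □

### Section 2.2. Path-Following.

We first construct the barrier, then describe the algorithm and show that it performs a walk.

Draw $\theta$ uniformly on the torus $|\theta_1|=\dots=|\theta_q|=1$ and put
$$y_0=\Psi'(\theta),\qquad x_0=(\Psi''_1,\dots,\Psi''_N)(\theta)/\Psi''_0(\theta).$$
The image of $\Psi$ is dense in $Y$, and a proper algebraic subset meets the torus in a null set. So almost surely $(y_0,x_0)\in Y_0$, $J(y_0,x_0)\ne0$, and $y_0$ is not proportional to $y$.

We use two facts from Mahler [22] about a nonzero polynomial $P$ of degree at most $D$ in $q$ variables. First,
$$\mathbb E\log|P(\theta)|\ \ge\ \log\max_{|\theta|\le1}|P|-qD\log2 .\tag{1}$$
Second, $\mathbb E\log|P(\theta)|\ge0$ if $P$ has integer coefficients.

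**Lemma 4.** *Let $a=\lfloor(M-1)\sigma\rfloor+1$. There is a function $\psi$ on $Y_0$, equal to a positive multiple of the logarithm of the modulus of a regular function, such that*
$$\psi(y,x)+\log|(1,x)|\le a\log|y|\quad\text{on }Y_0,\qquad \mathbb E\,\psi(y_0,x_0)\ge-3aS^2 .$$

**Proof.** Siu's inequality [20, Theorem 2.2.15] says the following. If $A,B$ are nef divisors on an irreducible projective variety of dimension $n$, and $A^n>nA^{n-1}B$, then $A-B$ is big. In particular some positive multiple of $A-B$ has a nonzero section.

By the choice of $a$, this applies to $A=aH$ and $B=L$ on $Y$. We obtain an integer $b\ge1$ and a nonzero regular function $Q(y,\xi)$, homogeneous of bidegree $(ab,-b)$, on the pairs of nonzero vectors representing points of $Y$. Since $Y$ is compact we may normalize it by
$$\max_Y\ |Q(y,\xi)|\,|\xi|^b\,|y|^{-ab}=1 .$$
Put $\psi(y,x)=b^{-1}\log|Q(y,\nu(x))|$. The first inequality holds because $|\nu(x)|\ge|(1,x)|$.

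The rational functions $Q_j=(Q\circ\Psi)(\Psi''_j)^b$ satisfy $|Q_j|\le|\Psi'|^{ab}$. By the theorems of Riemann and Liouville they are polynomials of degree at most $abS$. The normalization and the density condition in Definition 2 give an index $j$ with
$$\max_{|\theta|\le1}|Q_j|\ge2^{-abS}.$$
Now
$$\psi(y_0,x_0)=b^{-1}\log|Q_j(\theta)|-\log|\Psi''_j(\theta)|+\log|\Psi''_0(\theta)| .$$
By (1) the first term has mean at least $-aS-qaS$. The second term is at least $-S$, and the third has nonnegative mean. □

The integer $b$ may be enormous, but it has cancelled. The function $\psi$ is never computed.

Set $T=4^{S+1}/\varepsilon$ and $y(t)=y+t(y_0-y)$. Then $y(t)$ never vanishes, and $|y(t)|\le T^2$ for $|t|\le2T$. Also $\|y(t)-y\|\le\varepsilon$ for $|t|\le1/T$.

**Lemma 5.** *On the part of $Y_0$ where $|y|\le T^2$ and $J\ne0$, there is a function $\Phi$, subharmonic on holomorphic curves, such that*
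$$\Phi\le-\log|(1,x,1/J)|,\qquad \mathbb E[-\Phi(y_0,x_0)]\le B,$$
*where $B=O\big(S^5(1+\sigma)\log T\big)$.*

**Proof.** The polynomial $J$ has degree at most $S^2$, and its coefficient sum is at most $(S2^S)^N\le e^{2S^2}$. Hence
$$\log|J|\le S^2\big(2+2\log T+\log|(1,x)|\big).$$
Define
$$\Phi=(S^2+1)(\psi-2a\log T)+\log|J|-S^2(2+2\log T).$$
By Lemma 4, $\psi-2a\log T\le-\log|(1,x)|\le0$. This gives both $\Phi\le-\log|(1,x)|$ and $\Phi\le\log|J|$.

The product $J(y_0,x_0)\Psi''_0(\theta)^{S^2}$ is a nonzero integer polynomial in $\theta$, so $\mathbb E\log|J(y_0,x_0)|\ge-S^3$. The bound on the mean follows from Lemma 4 and $a\le S(1+\sigma)$. □

We adjoin $1/J$ to the unknowns. Write $Z=(x,z)$ and
$$G(t,Z)=\big(F(y(t),x),\ zJ(y(t),x)-1\big).$$
Let $\Lambda\ge16$ be a parameter. For a large enough universal integer $C_0$, the number $K=(\Lambda T)^{C_0S^3}$ has the following properties on the set $|t|\le2T$, $|Z|\le2\Lambda$.

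- It bounds $G$ and the operator norms of its first and second derivatives.
- It is a Lipschitz constant for $\nu$, from $|\ |$ to $\|\ \|$.
- It bounds the norm of $(D_ZG)^{-1}$ wherever $|G|\le1/2$.

The first two follow from the bounds on degrees and coefficients. The third follows from Cramer's rule, because $\det D_ZG=J^2$ and $|J|\ge1/(4\Lambda)$ there.

**Lemma 6.** *Let $|t|\le2T$, $|Z|\le\Lambda$ and $|G(t,Z)|\le1/2$. Suppose that $|G(t,Z)-v|\le\eta'\le1/(4K^3)$. Then the equation $G(t,Z')=v$ has exactly one solution within $1/(2K^2)$ of $Z$. It satisfies $|Z'-Z|\le2K\eta'$, it depends holomorphically on $(t,Z)$, and Newton's method converges to it quadratically from $Z$.*

**Proof.** Consider the map $Z'\mapsto Z'-D_ZG(t,Z)^{-1}(G(t,Z')-v)$ on this ball. Its Lipschitz constant is at most $1/2$, and it moves the centre by at most $K\eta'\le1/(4K^2)$. So its iterates converge uniformly to a unique fixed point, at distance at most $2K\eta'$ from $Z$. The last assertion is Kantorovich's theorem, since $K\eta'\cdot K^2\le1/4$. □

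Put $\eta=K^{-5}$ and $p=\lceil\log_2(K/\eta)\rceil$. A *trial with parameter $\Lambda$* draws $\theta$, starts from $t=1$ and $Z=(x_0,1/J(y_0,x_0))$, and repeats the following.

1. If $|t|\le1/T$, succeed and return $y(t)$ and $x$. Otherwise, fail if $|t|\ge T$ or $|Z|>\Lambda/4$.
2. Compute the Taylor polynomial $\widetilde Z(u)=Z+a_1u+\dots+a_pu^p$ of the solution through $Z$ of $G(t+u,Z(u))=G(t,Z)$.
3. Let $\rho_*=\min\big(|t|,\ \min_{1\le k\le p}(2\Lambda/|a_k|)^{1/k}\big)$. Let $\rho$ be the largest integer power of 2 not exceeding $\rho_*/16$.
4. Draw $u$ uniformly on the circle $|u|=\rho$. Replace $t$ by $t+u$, and $Z$ by the result of one Newton step for $G(t+u,\cdot)$ from $\widetilde Z(u)$.

Unless the trial fails at once, let $\Omega$ be the connected component of the starting point in
$$\{(t,Z):\ G(t,Z)=0,\ 0<|t|<2T,\ |Z|<\Lambda\}.$$
It is a Riemann surface with local coordinate $t$. The set $Y_0\cap\{J\ne0\}$ is open and closed in the $M$-dimensional manifold $\{F=0,\ J\ne0,\ y\ne0\}$. So $(y(t),x)\in Y_0$ throughout $\Omega$, and $\Phi$ is defined on $\Omega$.

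If $|G(t,Z)|\le\eta$, Lemma 6 gives an exact zero $(t,Z^*)$ with $|Z^*-Z|\le2K\eta$. We call it the *shadow* of $(t,Z)$.

**Lemma 7.** *Throughout a trial $|G(t,Z)|\le\eta$, and the shadows form a walk on $\Omega$. After every step the shadow $\zeta$ satisfies $r(\zeta)\ge1/(4K^4)$.*

**Proof.** We argue by induction. Suppose that $(t,Z)$ passes step 1 without stopping. Put $v=G(t,Z)$, and let $r$ be the radius at the shadow.

We first show that $r\le\rho_*$. Apply Lemma 6, with right-hand side $v$, at every point of the branch at the shadow. This gives a holomorphic solution of $G=v$ on $|u|<r$, bounded by $2\Lambda$. By uniqueness it passes through $Z$. Cauchy's inequalities give $|a_k|\le2\Lambda r^{-k}$. Since also $r\le|t|$, the claim follows.

Next we show that $r\ge\rho_*/8$. For $|u|\le\rho_*/4$ we have $|\widetilde Z(u)|\le\Lambda/4+2\Lambda/3<\Lambda$. So $G(t+u,\widetilde Z(u))-v$ is bounded by $2K$ on this disc, and it vanishes to order $p+1$ at 0. Using Schwarz's lemma we obtain, for $|u|\le\rho_*/8$,
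$$|G(t+u,\widetilde Z(u))|\le\eta+K2^{-p}\le2\eta,\qquad|\widetilde Z(u)|\le\frac\Lambda4+\frac{2\Lambda}7 .$$
Lemma 6 now gives a holomorphic zero of $G$ on this smaller disc, within $4K\eta$ of $\widetilde Z(u)$. Its norm is at most $0.6\Lambda$, and by uniqueness it passes through the shadow. Hence $r\ge\rho_*/8$. Together the two bounds give $r/32\le\rho\le r/2$.

The Newton step in step 4 has length at most $2K\eta$ and leaves a residual at most $2K^3\eta^2\le\eta$. By uniqueness, the new shadow is the value of the branch just constructed.

Finally, the new shadow $(t',Z')$ satisfies $|Z'|\le0.6\Lambda$ and $1/(2T)\le|t'|\le3T/2$. For $|u|\le1/(4K^4)$ we have $|G(t'+u,Z')|\le1/(4K^3)$. So Lemma 6 provides a branch of this radius in $\Omega$. □

**Proof of Theorem 1.** A successful trial returns a correct answer. Indeed $\|y(t)-y\|\le\varepsilon$, and the shadow gives a point $(y(t),x')\in Y_0$. Since $\|\nu\|\ge1$, we have $d(\nu(x),\nu(x'))\le2K^2\eta\le\varepsilon$. The $x$-component of Newton's method for $G$ is Newton's method for $F$, so Lemma 6 gives the quadratic convergence.

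By Lemmas 1 and 7, the expected number of steps is at most $2048\log^2(8TK^4)$. We abandon a trial after 100 times this number of steps. This happens with probability at most $1/100$.

By Lemma 3, a trial ends with $|t|\ge T$ with probability at most $5/9$.

If a trial ends with $|Z|>\Lambda/4$, then $-\Phi\ge\log(\Lambda/8)$ at the last shadow. Apply Lemma 2 for fixed $\theta$, average over $\theta$, and use Lemma 5 and Markov's inequality. This event, which includes failure at the start, has probability at most $B/\log(\Lambda/8)$.

Therefore, if $\log(\Lambda/8)\ge10B$, a trial succeeds with probability at least
$$1-\frac59-\frac1{10}-\frac1{100}>\frac13 .$$

A step has cost polynomial in $S$ and $\log K$. Automatic differentiation and a division-free determinant give a program of length $S^{O(1)}$ for $G$. Each $a_k$ is found by running this program on truncated power series and solving one linear system. The number $\rho$ is found by $O(\log K)$ halvings, using comparisons of powers and no roots.

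For $j=2,3,\dots$ we make $j$ independent trials with $\Lambda=2^{2^j}$, and stop at the first success. Let $j_0$ be the first stage with $\log(\Lambda/8)\ge10B$. Stage $j_0+i$ is reached with probability at most $(2/3)^{i^2/2}$, and its cost is polynomial in $S$, $\log T$ and $2^{j_0+i}$. The sum over $i$ is polynomial in $S$, $\log T$ and $B$. □

### Section 2.3. Random Inputs.

**Proof of Theorem 2.** Bézout's inequality, applied in the chart, gives $(H+L)^{M-1}\cdot Y\le(S+1)^{2S}$.

Consider the homogenization of $J$, together with those forms $\xi_i$ and $\xi_i-\xi_j$ which do not vanish identically on $Y$. Each of these cuts out a subvariety of dimension at most $M-2$ and degree at most $2^{S^{O(1)}}$. Projection does not increase the degree, and there are at most $2^{O(S)}$ forms. So all the projections lie in one hypersurface $\Sigma\subset\mathbb P^{M-1}$ of degree $D\le2^{S^{O(1)}}$. Over the complement of $\Sigma$ the map $\pi$ is proper and locally biholomorphic, hence a covering.

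The tube estimate for complex hypersurfaces [8] implies that, for $r\le M^{-2}$,
$$\mathbb P(d(y,\Sigma)\le r)\le2^{O(M)}Dr^2 .$$
We can thus choose $r=\kappa\,2^{-S^{O(1)}}$ so that $d(y,\Sigma)>r$ outside a set of measure $\kappa$. Fix such a $y$.

Let $y'$ and $\xi'=\nu(x')$ be as in Theorem 1. In the complex affine line through $y$ and $y'$, the disc of centre $y$ and radius $r$ avoids the cone over $\Sigma$. So $\xi'$ extends to a holomorphic solution on this disc. Let $\xi$ be its value at $y$.

Choose $j$ with $|\xi'_j|$ maximal. On the disc, each ratio $\xi_i/\xi_j$ is either constant or omits $0$, $1$ and $\infty$. By the theorems of Montel and Marty, its spherical derivative on the disc of radius $r/2$ is $O(1/r)$, with a universal constant. At $y'$ these ratios have modulus at most 1. So they change by $O(\varepsilon/r)$ between $y'$ and $y$, provided $\varepsilon/r$ is small.

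It follows that $d(\nu(x),\xi)\le\varepsilon+O(2^S\varepsilon/r)$. This is at most $\delta$ when $C'$ is large enough. □

### Section 2.4. Problems on Flag Manifolds.

**Lemma 8.** *In both cases of Section 1.4 there are integer polynomial maps $f$ and $\omega$, of polynomial size in the sense of Definition 2, with the following properties.*

1. *The map $f$ consists of $N$ forms which vanish on $W$ and have independent differentials at some point of $W$.*
2. *The map $\omega$ takes values in $W$. Its values on the unit polydisc which have norm at least $2^{-S_1}$ represent a dense subset of $\mathbb P(W)$, for some polynomially bounded $S_1$.*

**Proof.** If $W$ is linear, take integer linear equations for $f$, and let $\omega$ be the linear combination of the given basis. Cramer's rule bounds the coefficients of $f$. It also bounds $|\omega(\vartheta)|$ from below when $|\vartheta|=1$.

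Now consider $W_w$. It has codimension $\ell(w)$ and is the closure of $B_-wB$, where $B_-$ and $B$ are the lower and upper triangular groups [14].

There are $\ell(w)$ positions $(i,j)$ with $j<w(i)$ and $i<w^{-1}(j)$. For each of them take the rows and columns of the 1's in the upper left $i\times j$ part of $w$, and adjoin row $i$ and column $j$. The corresponding minor vanishes on $W_w$, and its differential at $w$ is $\pm\,dA_{ij}$. These minors give $f$.

Let $w^\circ$ be the antidiagonal permutation matrix, so that $B_-wB=w^\circ Bw^\circ wB$. Choose a reduced word $j_1,\dots,j_r$ for the matrix $w^\circ w$. By the Bott–Samelson construction, the closure of $Bw^\circ wB$ in $GL_n$ is the product of the minimal parabolic subgroups of types $j_1,\dots,j_r$, or $B$ if $r=0$. Each of these is the product of a copy of $U(2)$ with $B$. So the elements of this closure are the products $g_1\cdots g_rb$, where $b\in B$ and $g_i$ is a unitary block in positions $j_i,j_i+1$.

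Put $\omega=w^\circ g_1\cdots g_rb$, with the entries of the blocks and of $b$ as variables. For unitary blocks, $\omega$ and $b$ have the same Frobenius norm. Do this for each of the $s$ factors, and scale the triangular matrices together so that their largest entry has modulus 1. This proves assertion 2. □

**Proof of Theorem 3.** Let $u(x)\in\mathcal G$ be the block upper triangular matrix with identity diagonal blocks and free entries $x$. Its Plücker–Segre coordinates include 1 and, up to sign, each $x_i$. After reordering coordinates and changing signs, they form a chart $\nu$.

Put $F(y,x)=f(\mathcal R(u(x))y)$. At a general point of $Y_0$ the derivative $DF$ has rank $N$, so its kernel is the tangent space of $Y_0$. Since $\pi$ is onto, at a general point this tangent space projects isomorphically to $\mathbb C^M$. Hence $J\ne0$ there.

The sampler is
$$\Psi(g,\vartheta)=\big(\mathrm{adj}(\mathcal R(g))\,\omega(\vartheta),\ \text{the Plücker–Segre coordinates of }g\big).$$
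Every point of $X$ is represented by a unitary $g$, whose entries lie in the unit polydisc. For such $g$ we have $|\det\mathcal R(g)|=1$, and the norm of $\mathcal R(g)$ is at most exponential in the size. So Lemma 8 gives the density condition. All these maps are built from sums, products and determinants of polynomial size, which gives the remaining bounds.

If $W$ is linear, $Y$ is the transverse zero locus of a section of $E\otimes\mathcal O(H)$ on $\mathbb P^{M-1}\times X$. Its class is
$$c_N(E)+Hc_{N-1}(E)+\cdots,$$
which gives the formulas in 1.

For a Schubert problem, let $\alpha=(\alpha_1,\dots,\alpha_n)$ be the Chern roots of the duals of the tautological bundles. By Fulton's degeneracy formula [14], see also [18], the class of $Y$ is
$$\prod_i\mathfrak S_{w_i}(\alpha_1+H,\dots,\alpha_n+H),$$
where $\mathfrak S_w$ now denotes the Schubert polynomial. The coefficient of $H$ is obtained by applying $\nabla=\sum_a\partial/\partial\alpha_a$. The identity
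$$\nabla\mathfrak S_w=\sum_{\ell(\tau_jw)<\ell(w)}j\,\mathfrak S_{\tau_jw}$$
of [16] gives the formulas in 2. □

### Section 2.5. Zeros of Vector Bundles.

**Proof of Theorem 4.1.** We claim that $E'=E\otimes\mathcal O(-L)$ is nef. Apply Borel's fixed point theorem to the Chow variety of the projective bundle of $E'$. It shows that every curve there is numerically equivalent to a sum of curves stable under a Borel subgroup. Each of these lies in a fibre or over a Schubert curve of $X$. A Schubert curve is a line, and on it the ample bundle $E$ is a sum of line bundles of degree at least 1. So $E'$ is nef on it, and the claim follows.

The Chern classes of a nef bundle are nonnegative on subvarieties of the corresponding dimension [20, Theorem 8.2.1]. So the numbers $e_j=\int c_j(E')L^{N-j}$ are nonnegative. From $c_N(E\otimes\mathcal O(H))=\sum c_j(E')(L+H)^{N-j}$ we get
$$c=\sum_je_j,\qquad\sigma c=\sum_j(N-j)e_j\le Nc.\quad\square$$

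**Proof of Theorem 4.2.** Let $t_i$ be the hyperplane class of $\mathbb P^{n_i-1}$, and $\hat t_i=L-t_i$. The $i$-th summand of $E$ is the universal quotient bundle of this factor, twisted by $\hat t_i$. As in [13], the class of $Y$ is $\prod_iP_i(H)$, with
$$P_i(H)=\sum_{a=0}^{n_i-1}t_i^{\,n_i-1-a}(\hat t_i+H)^a .$$
Comparing coefficients of monomials in $t_i$ and $\hat t_i$ gives
$$(t_i+\hat t_i)P_i'(0)\le2(n_i-1)P_i(0).$$
Every monomial in the $t_i$ has nonnegative integral. Hence $\sigma c\le2\sum(n_i-1)\,c=2Nc$. □

For the Fano problem we may assume $k\ge2$, since $E$ is ample for $k=1$. Put $l=n-k$ and
$$P(\alpha)=\prod_\chi(\chi_1\alpha_1+\dots+\chi_k\alpha_k).$$
Here $\chi$ runs, for each $i$, over the vectors in $\mathbb N^k$ with sum $d_i$. Regard $P$ as a function of the eigenvalues of $g\in U(k)$, and put
$$\varphi(g)=\frac{P(g)}{P(I)\det(g)^{l}} .$$
Integrals of $\varphi$ are taken with respect to the Haar probability measure.

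**Lemma 9.** $\displaystyle\sigma\le n\int\varphi\,|\mathrm{tr}\,g|^2\Big/\int\varphi$.

**Proof.** Write $P=\prod P_i$ according to the equations. The class of $Y$ is $\prod P_i(\alpha+H/d_i)$. So
$$\sigma c=\sum_i\frac1{d_i}\int_X L\,\nabla P_i\prod_{j\ne i}P_j\ \le\ \int_X L\,\nabla P .$$
The inequality holds because each integral is a positive multiple of a product of Chern classes of globally generated bundles, and is therefore nonnegative.

Expand $P=\sum p_\lambda s_\lambda$ in Schur polynomials. The bialternant formula gives $\nabla s_\lambda=\sum_a(k+\lambda_a-a)s_{\lambda-e_a}$, the sum being over the removable boxes. Let $\mu=(l,\dots,l)$ and $\mu'=\mu+e_1-e_k$. Then
$$c=p_\mu,\qquad \int_X L\,\nabla P=l\,p_\mu+n\,p_{\mu'}\le n(p_\mu+p_{\mu'}).$$
Finally $s_\mu=\det^l$ and $s_\mu+s_{\mu'}=\det^l|\mathrm{tr}|^2$ on $U(k)$. Orthogonality of characters finishes the proof. □

For each $\chi$ put $\bar\chi=\chi/\sum_a\chi_a$, a probability vector. By symmetry, the sum $\beta=\sum_\chi\bar\chi_a\bar\chi_b$ is the same for all $a\ne b$. Explicitly,
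$$\beta=\sum_i\frac1{d_i^2}\binom{d_i+k-1}{k+1}.$$

**Lemma 10.** *There is a universal constant $C_1$ such that $\int|\varphi|\le3\int\varphi$ whenever $\beta\ge C_1k^{11}$.*

**Proof.** The function $\varphi$ is invariant under multiplication by scalars. So we write the eigenvalues as $e^{i\theta_a}$, with $\theta_k=0$ and $|\theta|\le\pi$.

Since $\sum_\chi\bar\chi_a=l$, we have $\varphi=\prod_\chi\mathbb E\,e^{i\Theta_\chi}$. Here $\Theta_\chi$ is the centred version of the random variable equal to $\theta_a$ with probability $\bar\chi_a$. The variances add up to
$$V=\beta\sum_{a<b}(\theta_a-\theta_b)^2\le2\beta k^2|\theta|^2 .$$
Each factor has squared modulus $1-2\sum_{a<b}\bar\chi_a\bar\chi_b(1-\cos(\theta_a-\theta_b))$. It follows that
$$|\varphi|\le\exp(-\beta|\theta|^2/5).\tag{2}$$

For $|\theta|\le1/4$, Taylor's formula gives $\log\varphi=-V/2+O(|\theta|V)$. Put $\delta=c_0(\beta k^2)^{-1/3}$, with $c_0$ a small universal constant. On $|\theta|\le\delta$ the error term is at most 1, so $\mathrm{Re}\,\varphi\ge|\varphi|/2$ there. Let $I$ be the integral of $|\varphi|$ over this set.

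For $C_1$ large, $\delta_1=(\beta k^2)^{-1/2}$ is at most $\delta$, and $|\varphi|\ge e^{-2}$ on $|\theta|\le\delta_1$. This last set contains a box of side $\delta_1/(2k)$ on which any two angles differ by at least $\delta_1/(2k)$. Weyl's integration formula then gives
$$I\ge\exp\big(-O(k^2\log(\beta k))\big).$$
By (2), the integral of $|\varphi|$ over $|\theta|>\delta$ is at most $\exp(-c_0^2\beta^{1/3}k^{-4/3}/5)$. This is at most $I/10$ for $C_1$ large, because $k^{10/3}\le\beta^{10/33}$. So $\int\varphi\ge0.4\,I$ and $\int|\varphi|\le1.1\,I$. □

**Proof of Theorem 4.3.** If $\beta\ge C_1k^{11}$, Lemmas 9 and 10 give $\sigma\le3k^2n$.

Linear equations change neither $\varphi$ nor $\beta$, while an equation of degree $d\ge2$ contributes at least $d/8$ to $\beta$. So for fixed $k$ only finitely many functions $\varphi$ have $\beta<C_1k^{11}$. Those which come from a problem have $\int\varphi>0$, since $c>0$. By Lemma 9 this proves $\sigma\le C_kn$.

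The contribution of an equation to $\beta$ increases with its degree. If some $d_i\ge14$, then $\beta\ge k^{12}/(196\cdot12!)$. This exceeds $C_1k^{11}$ for all but finitely many $k$, and the remaining values of $k$ are covered by the first bound. □

### Section 2.6. Schubert Problems.

On $Gr(k,n)$ the conditions are partitions $\lambda=(\lambda^1,\dots,\lambda^s)$ with at most $k$ rows. The number $c(\lambda)$ is the dimension of the space of $SL_k$-invariants in $V_{\lambda^1}\otimes\dots\otimes V_{\lambda^s}$. Call $\lambda'$ a *neighbour* of $\lambda$ if it is obtained by removing a box from one partition and adding a box to the same partition. By Theorem 3 and Pieri's rule,
$$\sigma\le nsk^2\max_{\lambda'}\frac{c(\lambda')}{c(\lambda)},\tag{3}$$
the maximum being over the neighbours.

**Lemma 11.** *If $c(\lambda)>0$ and $\lambda'$ is a neighbour of $\lambda$, then $c(\lambda')\le(2s)^{C'_k}c(\lambda)$, with $C'_k$ depending only on $k$.*

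**Proof.** We write dominant weights of $SL_k$ as nonincreasing vectors with sum zero. Let $R=\bigoplus_\mu V_\mu$ with the Cartan product, and $A=(R^{\otimes s})^{SL_k}$. The ring $A$ is a domain graded by $s$-tuples of dominant weights, and $\dim A_\mu=c(\mu)$.

The ring $R$ is generated by the sum $V$ of the fundamental representations. So $A$ is a quotient of the ring of invariants of $s$ copies of $V$. By Weyl's polarization theorem [28], the latter is generated in degree at most $b=b(k)$, independently of $s$. Hence $A$ has at most $(2^ks+1)^b$ homogeneous generators. The degree of each one is nonzero in at most $b$ of the $s$ places. We call these places its *support*.

We use the theorem of Klyachko and Knutson–Tao, see [15], in the following form. For $0<r<k$, index the Schubert classes of $Gr(r,k)$ by $r$-subsets of $\{1,\dots,k\}$, the fundamental class being $I^0=\{k-r+1,\dots,k\}$. Call $I=(I_1,\dots,I_s)$ *admissible* if the product of its classes is nonzero, and put
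$$h_I(\mu)=-\sum_i\sum_{a\in I_i}\mu^i_a .$$
Then a tuple $\mu$ of dominant weights has $A_\mu\ne0$ if and only if $\sum\mu^i$ lies in the root lattice and $h_I(\mu)\ge0$ for every admissible $I$.

For such $\mu$ the numbers $h_I(\mu)$ are integers. An admissible tuple has at most $k^2$ entries different from $I^0$. Replacing some entries by $I^0$ gives a *restriction* $I'$ of $I$. It is again admissible, and $h_{I'}\ge h_I$ on dominant tuples.

Put $\Delta=\lambda'-\lambda$. It is zero, or a root in a single place $i$, so $h_I(\Delta)\le1$ for all $I$. We claim that every monomial in the generators of degree $\lambda'$ has a submonomial $u$ with
$$A_{\deg u-\Delta}\ne0,$$
whose number of factors is bounded in terms of $k$.

We first ensure dominance. For each simple root, select two factors whose $i$-th weight pairs positively with it, or all such factors if there are fewer than two. The pairing of $\Delta$ with a simple root is at most 2, and $\lambda'-\Delta$ is dominant. So $\deg u-\Delta$ is dominant whenever $u$ contains these factors.

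Next, for each $r$ we build a tree of admissible tuples with root $(I^0,\dots,I^0)$. At a node $I'$, select a factor $g$ with $h_{I'}(\deg g)>0$. If there is none, the node is a leaf. Otherwise its children are the admissible tuples obtained by changing one entry $I^0$ at a place in the support of $g$. The tree has depth at most $k^2$, and each node has at most $b2^k$ children. Let $u$ be the product of all the selected factors, each taken once. Their number is bounded by some $b'=b'(k)$.

Let $I$ be admissible, and let $I'$ be a deepest node which is a restriction of $I$. There are two cases.

- A factor $g$ was selected at $I'$. Then $I$ and $I'$ agree on the support of $g$, since otherwise a child of $I'$ would be a restriction of $I$. So $h_I(\deg u)\ge h_I(\deg g)\ge1\ge h_I(\Delta)$.
- No factor was selected. Then every factor has $0\le h_I\le h_{I'}=0$. So $h_I(\deg u)=0=h_I(\lambda')\ge h_I(\Delta)$, because $h_I(\lambda)\ge0$.

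The lattice condition holds for $\deg u$ and for $\Delta$. This proves the claim.

It follows that $A_{\lambda'}$ is a sum of subspaces $uA_{\lambda'-\deg u}$, with at most $((2^ks+1)^b+1)^{b'}$ terms. Multiplication by a nonzero element of $A_{\deg u-\Delta}$ embeds $A_{\lambda'-\deg u}$ into $A_\lambda$. So each term has dimension at most $c(\lambda)$. □

**Proof of Theorem 5.** Assertion 1 follows from (3), Lemma 11 and $s\le N\le kn$.

For assertion 2, let $\lambda^1,\lambda^2$ be the two arbitrary conditions. Then $c$ is the number of standard tableaux of the skew shape between $\lambda^1$ and the complement of $\lambda^2$. In the formula of Theorem 3, each of the other conditions contributes an integral equal to $c$.

The at most $2n$ remaining integrals count the standard tableaux of this skew shape enlarged by one cell. Deleting that cell and renumbering is at most $(N+1)$-to-one. So each of these integrals is at most $(N+1)c$, and
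$$\sigma\le n\big(N+2n(N+1)\big)=O(n^4).$$

For assertion 3, Monk's rule writes $L\,\mathfrak S_v$ as a combination of classes $\mathfrak S_{v'}$, where $v'$ is $v$ times a transposition. The coefficients lie between 0 and $n$. So Theorem 3 writes $\sigma(w)c(w)$ as a sum of terms, each at most $n^2c(w')$. Here the tuple $w'$ is determined by $w$, a place $i$, an index $j$ and a transposition. Conversely these last three data and $w'$ determine $w$, and there are at most $sn^3$ choices for them. Summing over all $w$ with $c(w)>0$ gives
$$\sum_w\sigma(w)c(w)\le sn^5\sum_{w'}c(w').\quad\square$$
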